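# The Limits of Pure Exploration in Matrix Games: Beyond Zero-Sum, the Price Is Tropical Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the near-optimal guarantee for identifying a pure strategy Nash equilibrium (PSNE) from noisy samples extends beyond zero-sum games. Maiti, Boczar, Jamieson and Ratliff showed that about $\mathbf H_1$ samples suffice in a zero-sum game, where $\mathbf H_1$ sums the inverse squared gaps in the row and column of the PSNE. We let the two payoff matrices add up to an arbitrary known bounded $n\times m$ matrix $C$. For every $C$, we prove that games with $\mathbf H_1\le H$ require $\Omega(\kappa_C(H)\,H\log(1/\delta))$ samples. Here $\kappa_C(H)$ is a scale-sensitive rank that equals the tropical rank of $C$ for large $H$. We give an algorithm that matches this bound up to an absolute constant when $\delta\le 1/(nm)$. When $C$ has linear rank $1,2,3,4$ and $5$, the optimal worst-case dependence on $H$ is $H^{5/4}$, $H^{3/2}$, $H^{7/4}$, $H^2/\log H$ and $H^2$, respectively. If a large game is only known to be within $\gamma$ of zero-sum, the zero-sum rate survives exactly when $\gamma=O(H^{-1/2})$.

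## 1 INTRODUCTION

A learner in pure exploration has to locate an answer and then check it. In stochastic bandits, locating the best arm costs little more than checking a correct guess. Maiti et al. [1] showed that the same holds in dueling bandits and in zero-sum matrix games. Checking a PSNE involves one row and one column, and finding it among all $nm$ entries costs only logarithmic factors more.

Suppose that two broadcasters each choose a programme for the same evening. If the total audience is fixed, the game is zero-sum after a shift. More often the total depends on the choices. It may be known from market data, while its split has to be learned by experiment. Even a small dependence changes the game. If the total is $C=[\gamma,0;0,\gamma]$ and is split evenly, then both diagonal entries are strict equilibria, which cannot happen in a zero-sum game. Evidence for one candidate is then no longer evidence against the other.

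The largest number of strict equilibria that can coexist in a game with payoff sum $C$ is the *tropical rank* of $C$. In this paper we show that this number, measured at the scale of the gaps, is the factor by which finding an equilibrium is harder than checking one.

### 1.1 Problem Setting

**Games with a known sum.** Let $n,m\ge2$. The learner knows $C\in[-\frac18,\frac18]^{n\times m}$ but not $A\in[-1,1]^{n\times m}$. The row player maximizes $A$ and the column player maximizes $B=C-A$. Sampling an entry $e$ returns $A_e+\eta$, where $\eta$ is fresh zero-mean 1-sub-Gaussian noise. The case $C=0$ is the model of [1]. The constant $\frac18$ leaves room for our hard instances inside $[-1,1]$.

For an entry $z=(i_z,j_z)$, let $\mathrm{cr}(z)$ be the set of other entries in its row and column. For $e\in\mathrm{cr}(z)$, define the gap
$$\Delta_z(e)=\begin{cases}A_z-A_e&\text{if $e$ is in the column of }z,\\ B_z-B_e&\text{if $e$ is in the row of }z.\end{cases}$$
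The entry $z$ is a PSNE if all its gaps are nonnegative, and a strict PSNE if they are positive. Let $H(A,z)=\sum_{e\in\mathrm{cr}(z)}\Delta_z(e)^{-2}$ if $z$ is a strict PSNE, and $H(A,z)=\infty$ otherwise. Let $\mathbf H_1=\min_zH(A,z)$.

Let $T(C,H,\delta)$ be the least $T$ for which some learner has the following guarantee. On every $A$ with $\mathbf H_1\le H$, with probability at least $1-\delta$, it returns a PSNE after at most $T$ samples. This is the form of the guarantee in [1], except that the learner may also know $H$.

**Tropical rank.** The tropical rank $r(C)$ is the largest size of a square submatrix of $C$ whose maximum-weight perfect matching is unique [13]. We need a quantitative version.

A *configuration* of size $k$ consists of distinct rows $i_1,\dots,i_k$, distinct columns $j_1,\dots,j_k$, and real numbers $u_s,w_s$ such that
$$w_s+u_s=C_{i_s,j_s}\qquad\text{and}\qquad \sigma_{st}:=w_s+u_t-C_{i_s,j_t}>0\quad\text{for }s\ne t .$$
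For example, the strict PSNEs of a game form a configuration, with $u_s$ and $w_s$ the payoffs of the row and column player. The *energy* of a configuration is $\frac1k\sum_{s\ne t}\sigma_{st}^{-2}$. We define
$$\kappa_C(H)=\text{the largest size of a configuration with energy at most }H .$$

### 1.2 Contributions

Our main result (Theorem 1) is a lower bound for every payoff sum $C$, and Theorem 2 matches it. For $H\ge16(n+m)$ and $\delta\le\min\{\frac1{16},\frac1{nm}\}$, they give
$$T(C,H,\delta)=\Theta\big(\kappa_C(H)\cdot H\cdot\log(1/\delta)\big)$$
with absolute constants. For large $H$ we have $\kappa_C(H)=r(C)$. Hence a guarantee of $\mathbf H_1$ times logarithmic factors extends to a family of sums exactly when their tropical rank is polylogarithmic. For $C=0$, Theorem 2 also removes a factor $\log(nm)$ from the bound of [1].

Tropical rank can be very different from linear rank. The matrix $-\frac18I$ has full linear rank and tropical rank two [13, Example 4.4]. The $n\times n$ matrix with entries $ij/(8n^2)$ has linear rank one and, by the rearrangement inequality, tropical rank $n$. Theorem 3 determines the worst case for each linear rank. For $n=m=\lfloor H/32\rfloor$, it gives the following orders.

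| Linear rank of $C$ | 0 | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|---|
| Worst-case $T/\log(1/\delta)$ | $H$ | $H^{5/4}$ | $H^{3/2}$ | $H^{7/4}$ | $H^2/\log H$ | $H^2$ |

If $C$ is unknown and its entries are bounded by $\gamma$, the factor $\kappa_C(H)$ becomes $\min\{n,m,1+\gamma^2H\}$ (Theorem 4). Without noise, the number of queries needed is $r(C)(n+m)$, up to one logarithmic factor (Theorem 5).

### 1.3 Related Work

**Matrix games.** Zhou et al. [2] introduced PSNE identification in noisy zero-sum games and proved a lower bound of order $\mathbf H_1\log(1/\delta)$. The closest work to ours is [1], which achieves $O(\mathbf H_1\log(nm\log(\mathbf H_1)/\delta)\log(nm))$. Ito et al. [3] study the same problem for uncoupled learners. Without noise, $O(n+m)$ queries find a strict saddle point, and this is also achievable in linear time [4, 5, 6]. All of these results concern $C=0$.

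Payoff queries in general-sum games were studied by Fearnley et al. [7]. It is folklore that finding a PSNE in an unrestricted bimatrix game takes $\Omega(nm)$ queries. Kannan and Theobald [8] proposed grading games by the linear rank of $A+B$, and rank-one games are solvable in polynomial time [9]. We are not aware of an earlier characterization of sample or query complexity in terms of $A+B$.

**Stochastic and dueling bandits.** The instance-wise complexity of best-arm identification was recently settled [10, 11]. Saad et al. [12] improve on $\mathbf H_1$ for Condorcet winners when other entries are informative. They also separate guarantees in expectation from guarantees in probability.

**Tropical rank.** We follow Develin et al. [13], with max in place of min. Proposition 1(a) below is contained in the proof of their Theorem 4.2. If $C$ is the entrywise maximum of $b$ matrices of the form $x_i+y_j$, our problem reduces to $b$ zero-sum problems. This does not give Theorem 2, because the least such $b$ is unbounded already at tropical rank three [13, 14]. The tropical Nash equilibria of [15] are a different subject, in which the arithmetic of the game itself is changed.

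**Techniques.** Our lower bounds use change of measure [16]. Hiding one deviation per candidate, as in Section 2.3, resembles the argument for non-strict saddle points in [5]. The algorithm adapts the variance argument of [17], exploration by optimization [18], and capped exponential weights [19]. Its outer guess-and-verify loop follows [1]. The noiseless algorithm uses Clarkson's sampling argument [20].

## 2 LOWER BOUND FOR EVERY PAYOFF SUM

**Theorem 1.** *For every $C$, every $H\ge16(n+m)$ and every $\delta\le1/16$,*
$$T(C,H,\delta)\ \ge\ \tfrac1{5120}\,\kappa_C(H)\,H\log(1/\delta).$$
*This holds even if the noise is standard Gaussian and the game is promised to have exactly one PSNE.*

Section 2.1 establishes two properties of configurations. Section 2.2 turns a configuration into a family of games and proves the theorem. Section 2.3 shows that the difficulty does not rely on one unusually small gap. Standard tools are stated in Appendix A.

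### 2.1 Properties of configurations

**Proposition 1.**

*(a) The largest size of a configuration is $r(C)$. Hence $1\le\kappa_C(H)\le r(C)$, and $\kappa_C(H)=r(C)$ for all large $H$.*

*(b) For every integer $q\ge1$, $\kappa_C(qH)\le q\,\kappa_C(H)$.*

*Proof.* (a) Relabel so that $i_s=j_s=s$. In a configuration, the weight of the identity matching exceeds that of any other matching $\pi$ by $\sum_{s:\pi(s)\ne s}\sigma_{s\pi(s)}>0$.

Conversely, suppose that the identity is the unique maximum matching. Give the arc $s\to t$ the length $\ell_{st}=C_{ss}-C_{st}$. Every cycle has positive length, so for small $\varepsilon>0$ the lengths $\ell_{st}-\varepsilon$ have no negative cycle. Shortest-path distances then give numbers $\psi_s$ with $\psi_t\le\psi_s+\ell_{st}-\varepsilon$. Take $u_s=-\psi_s$ and $w_s=C_{ss}-u_s$. Then $\sigma_{st}=\ell_{st}+\psi_s-\psi_t\ge\varepsilon$.

(b) Let $k=\kappa_C(H)$, and suppose that a configuration of size $K\ge qk+1$ has energy at most $qH$. A uniformly random subset of $k+1$ indices has expected energy at most $\frac{k}{K-1}\,qH\le H$. This contradicts the definition of $k$. ∎

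### 2.2 The hard games

Fix a configuration of size $k<\min\{n,m\}$ and relabel so that $i_s=j_s=s$. Positivity of $\sigma_{st}$ gives $u_s-u_t<C_{ss}-C_{st}\le\frac14$. By moving a common constant from the $u_s$ to the $w_s$, we may assume that $|u_s|\le\frac18$. We also have
$$\sigma_{st}<\sigma_{st}+\sigma_{ts}=C_{ss}+C_{tt}-C_{st}-C_{ts}\le\tfrac12 .\tag{1}$$

Set $\sigma_{ss}=0$. Given nonzero numbers $a_{it}\in[-\frac12,\frac12]$ for $t\le k<i$, define the matrix $A[a]$ by
$$A_{ij}=\begin{cases}u_j-\sigma_{ij}/2&i\le k,\ j\le k,\\ C_{ij}-w_i+\frac12&i\le k,\ j>k,\\ u_j-a_{ij}&i>k,\ j\le k,\\ -1&i>k,\ j>k.\end{cases}$$
Define the *load* of index $s$ as $\lambda_s=\sum_{t\ne s}(\sigma_{st}^{-2}+\sigma_{ts}^{-2})$. The next lemma shows that the $k$ diagonal entries can be switched on and off independently.

**Lemma 1.** *The entries of $A[a]$ lie in $[-1,1]$. Its PSNEs are exactly the entries $(s,s)$ with $s\le k$ and $a_{is}>0$ for all $i>k$. Each of them is strict and satisfies*
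$$H(A[a],(s,s))=4\lambda_s+4(m-k)+\sum_{i>k}a_{is}^{-2}.$$

*Proof.* The first three blocks lie in $[-\frac38,\frac18]$, $[\frac18,\frac78]$ and $[-\frac58,\frac58]$, respectively.

Consider a row $i>k$. We have $B_{ij}\le\frac34$ for $j\le k$ and $B_{ij}\ge\frac78$ for $j>k$. A PSNE in this row would therefore have $j>k$. This is impossible, because there $A_{ij}=-1<A_{1j}$.

Now consider a row $s\le k$. We have $B_{st}=w_s-\sigma_{st}/2$ for $t\le k$ and $B_{sj}=w_s-\frac12$ for $j>k$. So the only possible PSNE in this row is $(s,s)$, and its gaps along the row are $\sigma_{st}/2$ and $\frac12$. Its gaps along the column are $\sigma_{ts}/2$ and $a_{is}$. ∎

*Proof of Theorem 1.* Let $\kappa=\kappa_C(H)$ and $\Delta=\sqrt{2/H}<\frac14$. Take a learner with guarantee $T$, and halt it after $T$ samples on every input.

First suppose that $\kappa\ge256$. By Proposition 1(b), there is a configuration of size $K\ge\kappa/64\ge4$ with energy at most $H/64$. Its average load is at most $H/32$. We can therefore keep $k=\lfloor K/2\rfloor$ indices whose loads are at most $H/16$. Note that $k<\min\{n,m\}$ and $k-1\ge K/5$.

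Let $A^0=A[a]$, where $a_{nt}=-\Delta$ for all $t$ and $a_{it}=\frac12$ for $k<i<n$. Let $A^s$ be obtained by changing $a_{ns}$ to $+\Delta$. By Lemma 1, the only PSNE of $A^s$ is $(s,s)$, and
$$H(A^s,(s,s))\le H/4+4(n+m)+H/2\le H .$$

Let $F_s$ be the event that the learner does not return $(s,s)$. Then $\mathbb P_{A^s}(F_s)\le\delta$. At least $k-1$ indices satisfy $\mathbb P_{A^0}(F_s)\ge\frac12$. For one of them, the expected number of samples of $(n,s)$ under $A^0$ is at most $T/(k-1)$. The matrices $A^0$ and $A^s$ differ only at this entry, by $2\Delta$. Lemma 6 gives
$$\frac{2\Delta^2T}{k-1}\ \ge\ \frac12\log\frac1\delta-\log2\ \ge\ \frac14\log\frac1\delta .$$
Hence $T\ge\frac{k-1}{16}H\log(1/\delta)$, and the claim follows from $k-1\ge\kappa/320$.

Now suppose that $\kappa<256$. Consider the two matrices with $A_{ij}=1$ for $j>1$ and first column $(0,\pm\Delta,-\frac12,\dots,-\frac12)^\top$. In every row, the column player prefers column 1 by at least $\frac12$. So the unique PSNE is $(2,1)$ in one matrix and $(1,1)$ in the other. Both satisfy $\mathbf H_1\le\Delta^{-2}+4(n+m)\le H$. Lemma 6 gives $2\Delta^2T\ge\frac14\log(1/\delta)$. Thus $T\ge\frac1{16}H\log(1/\delta)$, which suffices. ∎

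By Markov's inequality, Theorem 1 also gives a lower bound of $\Omega(\kappa_C(H)H)$ on the worst-case expected number of samples when $\delta\le1/32$. We do not claim that $\kappa_C(H)$ multiplies $\log(1/\delta)$ in expectation.

### 2.3 Lower bound with prescribed gaps

At constant confidence, the factor $k$ persists for any choice of the gaps in the last $n-k$ rows. It also persists without noise.

**Proposition 2.** *Fix a configuration of size $k<\min\{n,m\}$ and numbers $a_{k+1},\dots,a_n\in(0,\frac12]$. Consider the games $A[a]$ with $|a_{it}|=a_i$ that have exactly one PSNE. Suppose that on each of them a learner returns the PSNE within $T$ samples with probability at least $3/4$. Then*
$$T\ge\frac{k-2}{32}\sum_{i>k}a_i^{-2}\quad\text{with standard Gaussian noise},\qquad T\ge\frac{(k-2)(n-k)}8\quad\text{without noise}.$$

*Proof.* Halt the learner after $T$ samples. In the Gaussian case, let $S=\sum_ia_i^{-2}$ and $\tau=S/16$. Draw $I_1,\dots,I_k$ independently, with $\mathbb P(I_t=i)=a_i^{-2}/S$. Under $\mathbb P_0$, set $a_{it}=-a_i$ if $i=I_t$ and $a_{it}=a_i$ otherwise. Under $\mathbb P_s$, do the same but leave all of column $s$ positive, so that $(s,s)$ is the only PSNE.

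Let $G_s$ be the event that the learner returns $(s,s)$ or requests more than $\tau$ samples from column $s$. This event is determined by the transcript stopped just before the first excess request is answered. Under $\mathbb P_s$, that transcript is independent of $I_s$. Let $N_e$ count its samples of entry $e$. Convexity and Lemma 6 bound the divergence of its law under $\mathbb P_s$ from its law under $\mathbb P_0$ by
$$\sum_{i>k}\frac{a_i^{-2}}S\cdot2a_i^2\,\mathbb E_s[N_{(i,s)}]\le\frac{2\tau}S=\frac18 .$$
Pinsker's inequality gives $\mathbb P_0(G_s)\ge\frac34-\frac14=\frac12$. At most $1+T/\tau$ of the events $G_s$ occur in any run. Hence $k/2\le1+T/\tau$, which is the first claim.

Without noise, draw the $I_t$ uniformly and take $\tau=(n-k)/4$. The two stopped transcripts agree unless $(I_s,s)$ is read, and under $\mathbb P_s$ this has probability at most $\frac14$. The same counting applies. ∎

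## 3 FIXED CONFIDENCE MATCHING ALGORITHM

**Theorem 2.** *There is an absolute constant $c_0$ such that $T(C,H,\delta)\le c_0\,\kappa_C(H)\,H\log(nm/\delta)$ for all $H\ge n+m$. Moreover, if $\mathbf H_1<\infty$, then with probability at least $1-\delta$, Algorithm 2 returns a strict PSNE after at most*
$$c_0\,\kappa_C(\mathbf H_1)\,\mathbf H_1\log\frac{nm\log(2+\mathbf H_1)}\delta$$
*samples, without knowing $\mathbf H_1$.*

Section 3.1 shows that many more than $\kappa_C(H)$ candidates must disagree noticeably about some entry. Section 3.2 uses this to produce a short list of candidates, and Section 3.3 verifies them. We count only samples and make no claim about running time.

Fix a guess $H$ and write $\kappa=\kappa_C(H)$. Define
$$K_z=\{A\in[-1,1]^{n\times m}:H(A,z)\le H\},\qquad\mathcal Z=\{z:K_z\ne\emptyset\}.$$
The gaps are affine in $A$, and on $K_z$ they are at least $H^{-1/2}$. Hence each $K_z$ is convex and compact. Let $\mathcal P$ be the set of distributions $p$ on $\mathcal Z$ with $\max_zp_z\le1/(2\kappa)$.

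### 3.1 Existence of an informative entry

**Lemma 2.** *Let $p\in\mathcal P$, and choose any $A^z\in K_z$ for each $z\in\mathcal Z$. Then some entry $e$ satisfies $\mathrm{Var}_{z\sim p}(A^z_e)\ge\frac1{128\kappa H}$.*

*Proof.* Let $V$ be the largest of these variances. Let $\bar A=\sum_zp_zA^z$ and $D^z_e=|A^z_e-\bar A_e|$. Below, $\Delta_z$ denotes the gaps of $z$ in its own game $A^z$.

Say that $z$ *disturbs* $z'$ if some $e\in\mathrm{cr}(z')$ satisfies
$$\max\{D^z_e,D^z_{z'}\}\ge\Delta_{z'}(e)/4 .$$
For fixed $z'$, Chebyshev's inequality and a union bound give
$$\mathbb P_{z\sim p}(z\text{ disturbs }z')\le\sum_{e\in\mathrm{cr}(z')}\frac{32V}{\Delta_{z'}(e)^2}\le32VH .$$
Join two distinct candidates if either disturbs the other, and let $\alpha$ be the independence number of this graph. Two independent draws from $p$ coincide with probability at most $1/(2\kappa)$. Lemma 7 therefore gives
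$$\frac1\alpha\le\frac1{2\kappa}+64VH .$$
It remains to show that $\alpha\le\kappa$. We prove that every independent set is a configuration with energy at most $H$.

Let $z\ne z'$ belong to an independent set. If they shared a row or a column, then
$$\Delta_z(z')+\Delta_{z'}(z)=\big|(A^z_z-A^{z'}_z)+(A^{z'}_{z'}-A^z_{z'})\big|\le D^z_z+D^z_{z'}+D^{z'}_z+D^{z'}_{z'}<\frac{\Delta_{z'}(z)+\Delta_z(z')}2 .$$
This is impossible, so the rows and columns are distinct.

Put $u_z=A^z_z$ and $w_z=C_z-u_z$. The entry $e=(i_z,j_{z'})$ lies in the row of $z$ and the column of $z'$. Thus $w_z=C_e-A^z_e+\Delta_z(e)$ and $u_{z'}=A^{z'}_e+\Delta_{z'}(e)$. It follows that
$$\sigma_{zz'}=\Delta_z(e)+\Delta_{z'}(e)+A^{z'}_e-A^z_e\ \ge\ \tfrac34\big(\Delta_z(e)+\Delta_{z'}(e)\big)>0 .$$
Since $(x+y)^{-2}\le\frac18(x^{-2}+y^{-2})$ for $x,y>0$, we get
$$\sigma_{zz'}^{-2}\le\tfrac29\big(\Delta_z(e)^{-2}+\Delta_{z'}(e)^{-2}\big).$$
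In the sum over ordered pairs, each gap of each member appears at most once. The energy is therefore at most $2H/9$. ∎

### 3.2 Shortlist subroutine

Informally, the candidates place bets on the next sample. The bets balance, and each candidate pays a fee close to what it would be sure to earn on average if it were the equilibrium. A true equilibrium can afford its fee, while the candidates as a whole cannot.

Formally, a *design* for $p$ consists of a distribution $\pi$ on entries and numbers $y_{z,e}$ such that
$$|y_{z,e}|\le\pi_e/4\qquad\text{and}\qquad\sum_zp_zy_{z,e}=0\quad\text{for every }e .$$
With the convention $0/0=0$, define
$$\mu_z=\min_{A'\in K_z}\langle y_z,A'\rangle,\qquad v_z=\sum_e\frac{y_{z,e}^2}{\pi_e},\qquad\rho=\frac1{6656\,\kappa H}.$$

**Lemma 3.** *Every $p\in\mathcal P$ has a design with $\sum_zp_z(\mu_z-13v_z)\ge\rho$.*

*Proof.* Consider $F=\sum_zp_z(\langle y_z,A^z\rangle-13v_z)$. It is continuous and concave on the compact convex set of designs. It is affine in $(A^z)_z$, which ranges over the compact convex set $\prod_zK_z$. By the minimax theorem, it suffices to find a design with $F\ge\rho$ for each fixed $(A^z)_z$.

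Let $e$ be the entry given by Lemma 2, and let $V$ be its variance. Take $\pi_e=1$ and $y_{z,e}=(A^z_e-\bar A_e)/26$, with all other coordinates zero. This is a design, and $F=V/26-13V/26^2=V/52\ge\rho$. ∎

> **Algorithm 1.** Shortlist$(H,\delta)$
>
> 1. If $|\mathcal Z|\le2\kappa$, return $\mathcal Z$. Otherwise set $S_z\gets0$ for all $z\in\mathcal Z$.
> 2. Repeat $M=\lceil2\rho^{-1}\log(nm/\delta)\rceil$ times:
>    - Let $p$ maximize $\langle p,S\rangle+\mathrm{Ent}(p)$ over $\mathcal P$, where $\mathrm{Ent}$ is Shannon entropy.
>    - Take a design $(\pi,y)$ for $p$ as in Lemma 3.
>    - Draw $e\sim\pi$ and take a sample $X$ of entry $e$.
>    - For each $z$, add $g_z=(y_{z,e}/\pi_e)X-\mu_z+2v_z$ to $S_z$.
> 3. Return the $2\kappa$ candidates with the largest scores $S_z$.

**Lemma 4.** *Shortlist takes $O(\kappa H\log(nm/\delta))$ samples. If $H(A,z_\star)\le H$, then its output contains $z_\star$ with probability at least $1-\delta$.*

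*Proof.* The sample bound is immediate. For correctness, we may assume that $|\mathcal Z|>2\kappa$.

Consider one iteration, conditionally on the past. For $|\beta|\le\frac14$, sub-Gaussianity and the inequality $\exp(x)\le1+x+x^2$ for $|x|\le1$ give
$$\mathbb E[\exp(\beta X)\mid e]\le\exp(\beta A_e+\beta^2/2)\le1+\beta A_e+2\beta^2 .$$
Take $\beta=\pm y_{z,e}/\pi_e$ and average over $e$. This yields
$$\mathbb E\exp(\pm y_{z,e}X/\pi_e)\le\exp(\pm\langle y_z,A\rangle+2v_z).$$
Since $A\in K_{z_\star}$, the minus sign gives
$$\mathbb E\exp(-g_{z_\star})\le\exp(\mu_{z_\star}-\langle y_{z_\star},A\rangle)\le1.\tag2$$

The plus sign gives $\mathbb E\exp(g_z)\le\exp(x_z)$, where $x_z=\langle y_z,A\rangle-\mu_z+4v_z$. Both $|\langle y_z,A\rangle|$ and $|\mu_z|$ are at most $\sum_e|y_{z,e}|\le\sqrt{v_z}\le\frac14$. Hence $|x_z|\le3\sqrt{v_z}\le1$, and so $\exp(x_z)\le1+x_z+9v_z$. Using $\sum_zp_zy_z=0$ and Lemma 3, we obtain
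$$\mathbb E\sum_zp_z\exp(g_z)\le1-\sum_zp_z(\mu_z-13v_z)\le1-\rho.\tag3$$

Next, define $\Phi(S)=\max_{q\in\mathcal P}\{\langle q,S\rangle+\mathrm{Ent}(q)\}$. The maximizer $p$ has full support, because $\mathcal P$ contains the uniform distribution and entropy has infinite slope at zero. First-order optimality gives $\langle q-p,S-\log p\rangle\le0$ for all $q\in\mathcal P$. Therefore
$$\langle q,S+g\rangle+\mathrm{Ent}(q)\le\Phi(S)+\langle q,g\rangle-\mathrm{KL}(q\|p)\le\Phi(S)+\log\sum_zp_z\exp(g_z),$$
where the last step is Jensen's inequality. Maximizing over $q$ bounds $\Phi(S+g)$ by the right-hand side.

We have $\Phi(0)\le\log(nm)$. Iterating (2) and (3), the final scores satisfy
$$\mathbb E\exp(-S_{z_\star})\le1,\qquad\mathbb E\exp(\Phi(S))\le nm\exp(-\rho M).$$
If $z_\star$ is not returned, then taking $q$ uniform on the output shows that $\Phi(S)\ge S_{z_\star}$. By Markov's inequality and Cauchy–Schwarz, this has probability at most
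$$\mathbb E\exp\big((\Phi(S)-S_{z_\star})/2\big)\le\sqrt{nm\exp(-\rho M)}\le\delta.\qquad∎$$

### 3.3 Algorithm without a bound on $\mathbf H_1$

We check the listed candidates with the following procedure, which is described in Appendix B.

**Lemma 5.** *For $H\ge n+m$, there is a procedure Verify$(z,H,\delta)$ that takes $O(H\log(nm/\delta))$ samples and has both of the following properties with probability at least $1-\delta$.*

- *It accepts if $H(A,z)\le H$.*
- *It rejects if $z$ is not a strict PSNE.*

> **Algorithm 2.** For $t=1,2,\dots$:
>
> 1. Set $H^{(t)}\gets2^{t-1}(n+m)$ and $\delta_t\gets\delta/(4t^2)$.
> 2. For each $z$ in Shortlist$(H^{(t)},\delta_t)$, run Verify$(z,H^{(t)},\delta_t/(nm))$, and return $z$ if it is accepted.

*Proof of Theorem 2.* Round $t$ verifies at most $2\kappa_C(H^{(t)})$ candidates. By Lemmas 4 and 5, it takes $O(\kappa_C(H^{(t)})H^{(t)}\log(nm/\delta_t))$ samples. The probability that one of its calls violates its guarantee is at most $2\delta_t$. A single round with parameters $H$ and $\delta/2$ proves the first claim.

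Since $\sum_t2\delta_t<\delta$, all guarantees hold together with probability at least $1-\delta$. The algorithm then returns a strict PSNE no later than the first round $t_\star$ with $H^{(t_\star)}\ge\mathbf H_1$.

Every gap is at most $\frac94$, so $\mathbf H_1\ge(n+m)/11$ and hence $H^{(t_\star)}\le11\mathbf H_1$. Proposition 1(b) gives $\kappa_C(H^{(t_\star)})\le11\kappa_C(\mathbf H_1)$. Finally, $t_\star=O(\log(2+\mathbf H_1))$. Summing the geometric series of costs proves the second claim. ∎

## 4 LOW-RANK, NEARLY ZERO-SUM & NOISELESS GAMES

### 4.1 Games of low linear rank

Define
$$f_d(k)=\begin{cases}k^{4/d}&1\le d\le3,\\k\log k&d=4,\\k&d\ge5,\end{cases}\qquad\qquad\phi_d(x)=\begin{cases}x^{d/4}&1\le d\le3,\\x/\log x&d=4,\\x&d\ge5.\end{cases}$$
On $[2,\infty)$, these functions are inverse to each other up to absolute constants.

**Theorem 3.** *Let $0<\gamma\le\frac18$ and $d\ge1$. Over all $C\in[-\gamma,\gamma]^{n\times m}$ of linear rank at most $d$,*
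$$\max_C\kappa_C(H)=\Theta\big(\min\{n,\,m,\,\phi_d(2+\gamma^2H)\}\big),$$
*with absolute constants.*

*Proof.* We start with the lower bound, for which it is enough to treat $d\le5$. Let $k=q^d\le\min\{n,m\}$ with $q\ge2$. Let $\xi_1,\dots,\xi_k$ be the points of the grid $\{1/q,2/q,\dots,1\}^d$. Set $C_{st}=\frac\gamma d\langle\xi_s,\xi_t\rangle$ and pad the matrix with zeros. The choice $u_s=w_s=\frac\gamma{2d}\|\xi_s\|^2$ gives a configuration with
$$\sigma_{st}=\frac\gamma{2d}\|\xi_s-\xi_t\|^2 .$$
Each point has $O(l^{d-1})$ others at $\ell_\infty$-distance $l/q$. The energy is therefore
$$O\Big(\gamma^{-2}q^4\sum_{l=1}^{q-1}l^{d-5}\Big)=O\big(\gamma^{-2}f_d(k)\big).$$
Choose the largest $q$ for which this bound is at most $H$. If no $q\ge2$ qualifies, use a configuration of size one. Consecutive $d$-th powers differ by a factor of at most 32, so the lower bound follows.

For the upper bound, we show that every configuration of size $k\ge2$ has energy $\Omega(\gamma^{-2}f_d(k))$. The identity in (1) gives $\sigma_{st}\le4\gamma$, so the energy is at least $(k-1)/(16\gamma^2)$. This settles $d\ge5$.

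Let $d\le4$. Among the rows of $C$, choose a basis of the row space with maximum volume. By Cramer's rule, every row is a combination of this basis with coefficients in $[-1,1]$. Hence $C_{ij}=\gamma\langle x_i,y_j\rangle$ for some $x_i,y_j\in[-1,1]^d$.

We now apply Minty's change of variables [21] and set $\xi_s=x_{i_s}+y_{j_s}\in[-2,2]^d$. By the identity in (1),
$$0<\sigma_{st}\le\gamma\langle x_{i_s}-x_{i_t},\,y_{j_s}-y_{j_t}\rangle\le\tfrac\gamma4\|\xi_s-\xi_t\|^2 .$$
So the points are distinct, and the energy is at least $\frac{16}{\gamma^2k}\sum_{s\ne t}\|\xi_s-\xi_t\|^{-4}$. By Lemma 8, this is $\Omega(\gamma^{-2}f_d(k))$. ∎

The table in Section 1.2 follows from Theorems 1–3 with $\gamma=\frac18$.

### 4.2 Nearly zero-sum games with an unknown sum

In this subsection the learner knows only that $|A_e+B_e|\le\gamma$ for all $e$. A sample returns both payoffs, each with zero-mean 1-sub-Gaussian noise. Define $T_\gamma(H,\delta)$ in the same way as $T(C,H,\delta)$.

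**Theorem 4.** *Let $0<\gamma\le\frac18$, $H\ge16(n+m)$ and $\delta\le1/16$. Put $\kappa_\gamma=\min\{n,m,\lfloor1+15\gamma^2H\rfloor\}$. Then*
$$\Omega\big(\kappa_\gamma H\log(1/\delta)\big)\le T_\gamma(H,\delta)\le O\big(\kappa_\gamma H\log(nm/\delta)\big).$$

*Proof.* For the lower bound, reveal to the learner the matrix $C$ from Theorem 3 with $d=5$. Let the second observation be $C_e$ minus the first, and apply Theorem 1.

For the upper bound, note that Lemmas 3 and 4 use only three facts:

- The unknown is a vector with coordinates in $[-1,1]$, each of which can be sampled with 1-sub-Gaussian noise.
- The sets $K_z$ are convex and compact.
- The variance bound of Lemma 2 holds.

Take the unknown to be $(A,B/2)$. Let $K_z$ consist of the games within $\gamma$ of zero-sum in which $z$ is a strict PSNE with $\sum_e\Delta_z(e)^{-2}\le H$. The first two facts are then clear.

For the third, repeat the proof of Lemma 2 with $\kappa=\kappa_\gamma$ and
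$$D^z_e=\max\{|A^z_e-\bar A_e|,\ |B^z_e-\bar B_e|\}.$$
If $V$ is the largest variance of a coordinate, then $\mathbb E_{z\sim p}(D^z_e)^2\le5V$. Hence $1/\alpha\le1/(2\kappa_\gamma)+320VH$.

As before, the members of an independent set have distinct rows and columns. Put $u_z=A^z_z$ and $w_z=B^z_z$. For two members $z,z'$ and $e=(i_z,j_{z'})$, the bound $\bar A_e+\bar B_e\ge-\gamma$ gives
$$w_z+u_{z'}=\Delta_z(e)+\Delta_{z'}(e)+B^z_e+A^{z'}_e\ge\tfrac34\big(\Delta_z(e)+\Delta_{z'}(e)\big)-\gamma .$$
Add the same inequality with $z$ and $z'$ exchanged. The left-hand sides sum to at most $2\gamma$, so each of the four gaps involved is at most $16\gamma/3$.

A member of a largest independent set has $2(\alpha-1)$ such gaps. Thus $2(\alpha-1)(16\gamma/3)^{-2}\le H$, and so $\alpha\le\kappa_\gamma$. This gives $V\ge1/(640\kappa_\gamma H)$. Shortlist therefore works with $\rho$ divided by 5. Verify works after estimating row gaps from the samples of $B$ and halving its confidence parameter. ∎

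### 4.3 Games without noise

Here $C$ and $A$ are arbitrary real matrices, and a query returns $A_e$ exactly. Let $Q(C)$ be the least number of queries with which a learner returns a PSNE with probability at least $3/4$ whenever a strict PSNE exists.

**Theorem 5.** *For every $C$,*
$$\Omega\big(r(C)(n+m)\big)\le Q(C)\le O\big(r(C)(n+m)\log(nm)\big).$$

*Proof.* Write $r=r(C)$. By rescaling and exchanging the players, we may assume that $|C_e|\le\frac18$ and $n\ge m$.

If $r\ge6$, the lower bound follows from Proposition 2 with $k=\lfloor r/2\rfloor$. If $r\le5$, let $A_{ij}=1$ for $j>1$, and let the first column be zero except for a uniformly random entry equal to $\frac14$. That entry is the only PSNE, and finding it takes $\Omega(n)$ queries.

For the upper bound, we *probe* an entry by reading its row and column. Each of these two lines then contains at most one possible strict PSNE, which we check by reading one more line. A probe costs at most $2(n+m)$ queries.

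Say that a list $P$ of entries *removes* $z$ if $z$ shares a row or column with a member of $P$, or if
$$\max_{z'\in P}A_{i_{z'},j_z}+\max_{z'\in P}B_{i_z,j_{z'}}\ge C_z.\tag4$$
This can be decided once $P$ has been probed. A strict PSNE never satisfies (4). So if it is removed, then a probe has found it.

Start with all $nm$ entries. In each round, probe $2r$ independent uniform draws from the remaining entries, and discard the entries that they remove.

Consider any $2r+1$ draws, and keep those that are not removed by the other $2r$. The kept entries have distinct rows and columns. For each kept $z$, inequality (4) fails. We can therefore write $C_z=u_z+w_z$, with $u_z$ strictly above the first maximum and $w_z$ strictly above the second. For distinct kept entries,
$$w_z+u_{z'}>B_{i_z,j_{z'}}+A_{i_z,j_{z'}}=C_{i_z,j_{z'}} .$$
They form a configuration, so there are at most $r$ of them.

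By exchangeability, a uniformly random remaining entry survives a round with probability at most $r/(2r+1)<\frac12$. After $\lceil\log_2(4nm)\rceil$ rounds, no entry remains with probability at least $3/4$. In that case a strict PSNE has been found. ∎

## 5 CONCLUSION

We showed that, for every known payoff sum, the cost of identifying a PSNE exceeds the cost of checking it by the scale-sensitive tropical rank of that sum. Zero-sum games have tropical rank one, which explains the guarantee of [1]. Already a sum of linear rank one can force a polynomial loss.

Three questions remain. First, at constant $\delta$ and in the noiseless model, our bounds differ by a factor $\log(nm)$. Is $O(r(C)(n+m))$ attainable without noise, as it is for $C=0$? Second, our bounds are worst-case over $A$ for each $C$ and $H$. Can informative entries outside the equilibrium row and column be exploited, as in [12]? Finally, with three or more players, two candidates need not share any unilateral deviation, and we do not know what replaces tropical rank.

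## A Technical Lemmas

**Lemma 6** (Change of measure [16]). *Consider a learner that takes a bounded number of samples with standard Gaussian noise, $N_e$ of them from entry $e$. For any matrices $A,A'$ and any event $F$ determined by its transcript,*
$$\sum_e\mathbb E_A[N_e]\,\frac{(A_e-A'_e)^2}2=\mathrm{KL}(\mathbb P_A\|\mathbb P_{A'})\ \ge\ \mathbb P_A(F)\log\frac1{\mathbb P_{A'}(F)}-\log2 .$$

**Lemma 7** (Motzkin–Straus [22]). *In a graph with independence number $\alpha$, two independent draws from any distribution on the vertices are equal or adjacent with probability at least $1/\alpha$.*

The last lemma is a standard estimate for Riesz energy (see [23]). We include a proof.

**Lemma 8.** *Let $1\le d\le4$ and $k\ge2$. Any distinct points $\xi_1,\dots,\xi_k\in[-2,2]^d$ satisfy $\frac1k\sum_{s\ne t}\|\xi_s-\xi_t\|^{-4}=\Omega(f_d(k))$.*

*Proof.* At level $l\ge0$, partition the cube into $2^{dl}$ dyadic subcubes. Let $P_l$ count the ordered pairs of distinct points that share a subcube. If $2^{dl}\le k/2$, then Cauchy–Schwarz gives $P_l\ge k^22^{-dl}-k\ge k^22^{-dl}/2$.

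If $L$ is the last level at which a pair shares a subcube, then its squared distance is at most $64\cdot4^{-L}$. The pair therefore contributes at least $2^{-12}16^L\ge2^{-13}\sum_{l\le L}16^l$. Summing over pairs,
$$\frac1k\sum_{s\ne t}\|\xi_s-\xi_t\|^{-4}\ \ge\ \frac{2^{-13}}k\sum_l16^lP_l\ \ge\ 2^{-14}\,k\sum_{l:\,2^{dl}\le k/2}2^{(4-d)l}.$$
The last sum is $\Omega(k^{4/d-1})$ for $d\le3$ and $\Omega(\log k)$ for $d=4$. ∎

## B Verification algorithm

Let $N=n+m$, $R=\lceil\log_2N\rceil$ and $\Lambda=\log(2N(R+1)/\delta)$. For $0\le s\le R$, let $h_s=2^{s-R}H$. Since $H\ge N$, we have $\frac12\le h_0\le H/N$.

> **Algorithm 3.** Verify$(z,H,\delta)$
>
> 1. Set $U\gets\mathrm{cr}(z)$ and $W\gets0$.
> 2. For $s=0,\dots,R$:
>    - Add $h_s(|U|+1)$ to $W$. If $W>7H$, reject.
>    - Take $\lceil128h_s\Lambda\rceil$ fresh samples of each entry in $U\cup\{z\}$.
>    - Delete from $U$ every entry whose empirical gap is at least $1/(2\sqrt{h_s})$.
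>    - If $U$ is empty, accept.
> 3. Reject.

*Proof of Lemma 5.* We have $\lceil128h_s\Lambda\rceil\le130h_s\Lambda$. The test on $W$ therefore limits the number of samples to $910H\Lambda$.

The procedure computes at most $N(R+1)$ empirical means. By the sub-Gaussian tail bound and a union bound, with probability at least $1-\delta$ every mean in every phase $s$ has error at most $1/(8\sqrt{h_s})$. Assume this event. Every empirical gap then has error at most $1/(4\sqrt{h_s})$. So only entries with positive gaps are deleted, and only a strict PSNE can be accepted.

Now suppose that $H(A,z)\le H$. Each $e\in\mathrm{cr}(z)$ is deleted no later than the first phase with $h_s\ge\Delta_z(e)^{-2}$. Such a phase exists because $h_R=H$. The entry $e$ thus contributes at most $h_0+4\Delta_z(e)^{-2}$ to $W$, and $z$ itself contributes at most $2H$. Hence $W\le Nh_0+4H+2H\le7H$ throughout, and the procedure accepts. ∎
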